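# Moment Convergence for Maximum Deviations of Multivariate Spectral Density Estimates under Sharp Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the centered maximum squared deviation of a lag-window spectral density estimate converges to a Gumbel law, together with its moments up to order $p/4$. We assume $p\ge4$ moments, dependence coefficients of order $o(1/\log m)$, and a bandwidth $B\to\infty$ with $B(\log B)^3=o(T)$. The order $p/4$ cannot be raised, and neither $o$ can be replaced by $O$. For cross-spectra, the centering and scale depend on the coherence and differ from those stated previously.

## 1 Introduction

Let $\epsilon_t$, $t\in\mathbb Z$, be iid random vectors, and let
$$\mathbf Z_t=(Z_{1t},\dots,Z_{nt})'=\mathbf R(\dots,\epsilon_{t-1},\epsilon_t)\tag{1}$$
be a centered process of fixed dimension $n$. Its spectral density matrix, and the lag-window estimate with kernel $K$ and integer bandwidth $B=B_T$, are
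$$\mathbf f(\lambda)=\frac1{2\pi}\sum_{u\in\mathbb Z}e^{-\imath u\lambda}\,\mathbb E\mathbf Z_0\mathbf Z_u',\qquad \hat{\mathbf f}_T(\lambda)=\frac1{2\pi T}\sum_{s,t=1}^TK\Big(\frac{t-s}B\Big)e^{-\imath(t-s)\lambda}\mathbf Z_s\mathbf Z_t'.\tag{2}$$
We study the distribution and the moments of maxima over $\lambda$ of
$$\mathbf Q(\lambda)=\sqrt{T/B}\,\{\hat{\mathbf f}_T(\lambda)-\mathbb E\hat{\mathbf f}_T(\lambda)\}.\tag{3}$$

The closest earlier work is Wu and Zaffaroni (2015), whose journal version appeared in 2018; we refer to the preprint throughout. Their Theorems 1 and 5 state convergence of moments of order $\nu<p/4$ to those of a Gumbel law. They assume $p>4$ moments, a bandwidth between two powers $T^{\underline b}$ and $T^b$ with $0<\underline b<b<1$, and geometrically decaying dependence, which a remark relaxes to polynomial decay. We reach the exact boundary in the moment order, the dependence and the bandwidth simultaneously. We also correct the limit for the off-diagonal entries and obtain results for the supremum over all frequencies.

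Dependence is measured as in Wu (2005). Let $(\epsilon_t^*)$ be an independent copy of $(\epsilon_t)$. For a function $F$ of the innovations, let $\Delta_vF$ be $F$ minus its value when $\epsilon_v$ is replaced by $\epsilon_v^*$. For a scalar process $X$ of the form (1), put
$$\delta_{t,p}(X)=\|\Delta_0X_t\|_p,\quad \Theta_{m,p}=\sum_{t\ge m}\delta_{t,p},\quad \Psi_{m,p}=\Big(\sum_{t\ge m}\delta_{t,p}^2\Big)^{1/2},\quad d_{m,p}=\sum_{t\ge0}\min(\delta_{t,p},\Psi_{m,p}).$$

We write $L=\log B$, $\lambda_l=\pi l/B$, $a_u=K(u/B)$, $\kappa=\int K^2(u)\,du$ and $\kappa_2=\int u^2K^2(u)\,du$. Euclidean and Frobenius norms are denoted by $|\cdot|$. The variable $G$ has cdf $\exp(-e^{-x})$. For $\nu\ge1$, the Wasserstein distance $\mathcal W_\nu(X,Y)$ is the infimum of $\|X-Y\|_\nu$ over all couplings. Convergence in $\mathcal W_\nu$ is equivalent to convergence in distribution together with convergence of the absolute moments of order at most $\nu$.

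## 2 Univariate case

In this section $n=1$. The statistics of interest are
$$M_T=\max_{0\le l\le B}\frac{Q(\lambda_l)^2}{\kappa f^2(\lambda_l)},\qquad M_T^{\rm c}=\sup_{0\le\lambda\le\pi}\frac{Q(\lambda)^2}{\kappa f^2(\lambda)}.\tag{4}$$
Woodroofe and Van Ness (1967) found the limit law of $M_T$ for linear processes, and Rudzkis (1985) studied the maximum deviation for Gaussian ones. Liu and Wu (2010) treated (1) under geometric or polynomial decay, and Yang and Zhou (2022) treated locally stationary processes under geometric decay. Kreiss, Leucht and Paparoditis (2024) gave a Gaussian approximation over the Fourier frequencies when $p>16$ and $\delta_{t,p}=O(t^{-\alpha})$ with $\alpha>3$.

We state our conditions for general $n$.

*Assumption 1. $K$ is even, has bounded variation, vanishes outside $[-1,1]$, and is continuous at $0$ with $K(0)=1$.*

*Assumption 2. $B\to\infty$ and $B(\log B)^3=o(T)$.*

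*Assumption 3. The matrix $\mathbf f(\lambda)$ is positive definite for every $\lambda$. For some $p\ge4$ and every $i$, $\|Z_{i0}\|_p<\infty$ and $d_{m,p}(Z_i)=o(1/\log m)$.*

Since $\Theta_{m,p}\le d_{m,p}$, Assumption 3 gives $\Theta_{0,p}<\infty$. Hence $\mathbf f$ is continuous and uniformly positive definite.

**Theorem 1.** *Under Assumptions 1–3,*
$$\mathcal W_{p/4}\big(M_T-2\log B+\log(\pi\log B),\ 2G\big)\to0,\tag{5}$$
$$\mathcal W_{p/4}\big(M_T^{\rm c}-2\log B-\log(\kappa_2/\kappa),\ 2G\big)\to0.\tag{6}$$
*In particular, the $L^\nu$ norms of both centered statistics tend to $\|2G\|_\nu$ for $1\le\nu\le p/4$.*

Remark. For every $J$ we have $d_{m,p}\le J\Psi_{m,p}+\Theta_{J,p}$. So the dependence condition holds if $\delta_{t,p}=o(t^{-1}(\log t)^{-2})$, and also if $\Theta_{m,p}=O(m^{-\alpha})$ for any $\alpha>0$. The kernel condition of Wu and Zaffaroni implies Assumption 1. To our knowledge, even convergence in distribution is new under Assumptions 1–3.

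Remark. Wu and Zaffaroni argue uniform integrability from a bound that amounts to $\|M_T\|_\nu=O(\log B)$. That bound does not control the centered statistic. Our proof uses a coupling whose error is $o(1)$ after centering.

*Proof.* Relation (5) is the case $i=j$, $\Omega=[0,\pi]$ of Theorem 4 below, with $u_T$ evaluated in the remark after it. The proof of Theorem 4, with Lemma 8 in place of Lemma 7, gives (6). QED

The next result shows that each of the three restrictions is sharp for (5).

**Theorem 2.** *Let Assumption 1 hold.*

*(a) If $f$ is continuous and positive and $\mathbb E|Z_0|^{4\nu}=\infty$, then $\mathbb EM_T^\nu=\infty$ for every $T$.*

*(b) Let Assumption 2 hold and let $\log T=O(\log B)$. There is a Gaussian linear process with $\min f>0$, and $d_{m,p}=O(1/\log m)$ for every $p$, for which (5) fails even in distribution.*

*(c) If $K\ge0$, the $Z_t$ are iid $N(0,1)$, and $B(\log B)^3/T\to c_0\in(0,\infty)$, then (5) fails even in distribution.*

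*Proof.* (a) We have $(\pi/B)\sum_{l=0}^{2B-1}\hat f_T(\lambda_l)=T^{-1}\sum_tZ_t^2$ and $\hat f_T(\lambda_{2B-l})=\hat f_T(\lambda_l)$. Hence $Z_1^2\le C_T(1+M_T^{1/2})$ for a finite constant $C_T$.

(b) Let the $\epsilon_t$ be standard normal, and set
$$Z_t=\epsilon_t+\sum_{j\ge1}\frac{c_j}{N_j}\sum_{v=1}^{N_j}\epsilon_{t-2vb_j},\qquad b_j=B_{T_j},\quad c_j=1/\log b_j,\quad N_j=T_j^8.$$
Let $Z^{(j)}$ keep only $\epsilon_t$ and the groups with index below $j$, and let $M_T^{(j)}$ be its statistic. Put $m_j=2b_jN_j$. Choose $T_j$ inductively, so large that
$$c_1\le\tfrac14,\qquad c_j\le\min(c_{j-1}/2,\,T_{j-1}^{-4}),\qquad m_{j-1}<b_j\le T_j,$$
and so that the distance in (5) for $Z^{(j)}$ is at most $1/j$ at $T=T_j$. The last requirement can be met by Theorem 1. Indeed, $Z^{(j)}$ is a finite moving average whose transfer function $A_j$ satisfies $|A_j-1|\le1/2$.

For $m_{j-1}<m\le m_j$ we have $\Psi_{m,p}\le CT_j^{-4}$. Therefore
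$$d_{m,p}\le C(m_{j-1}T_j^{-4}+c_j)\le C/\log m.$$

Now take $T=T_j$. Since $\|Z_0-Z_0^{(j)}\|_2\le CT^{-4}$, the functions $Q$ of the two processes differ uniformly by $O_P(T^{-3})$. At every $\lambda_l$, however, the transfer function of $Z$ equals $A_j(\lambda_l)+c_j+O(T^{-4})$. So for large $j$ the spectral density of $Z$ at $\lambda_l$ exceeds that of $Z^{(j)}$ by a factor of at least $1+1/(3L)$. As $M_T^{(j)}=2L+O_P(1)$, we get $M_T\le M_T^{(j)}-4/3+o_P(1)$ along $T_j$. This contradicts the limit $2G$.

(c) See Lemma 9. QED

## 3 Multivariate case

For vector processes, Zhang and Wu (2021) and Wang, Shen and Zhou (2026) proved uniform tail bounds under polynomial decay. Chang, Jiang, McElroy and Shao (2023) proved a Gaussian approximation under strong mixing. These papers allow $n$ to grow, which we do not. For moment convergence we need an approximation in $L^{p/2}$ with error $o(L^{-1/2})$, and we establish this first.

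Let $\mathbf N_1,\mathbf N_2,\dots$ be independent $n\times n$ matrices with iid $N(0,1)$ entries. Define
$$\boldsymbol\Xi(\lambda)=B^{-1/2}\sum_{u=1}^Ba_u(e^{-\imath u\lambda}\mathbf N_u+e^{\imath u\lambda}\mathbf N_u'),\qquad \mathbf Q^\circ=\mathbf f^{1/2}\,\boldsymbol\Xi\,\mathbf f^{1/2}.\tag{7}$$
Let $\mathcal I_T$ be any nonempty deterministic set of pairs $(\lambda,\mathbf A)$, where $\lambda\in[0,\pi]$ and the complex $n\times n$ matrices $\mathbf A$ are bounded uniformly in $T$. Put
$$\Phi_T(\mathbf g)=\sup_{(\lambda,\mathbf A)\in\mathcal I_T}|\operatorname{tr}\{\mathbf A\mathbf g(\lambda)\}|.\tag{8}$$
This covers weighted entries and matrix norms, maximized over any set of frequencies.

**Theorem 3.** *Under Assumptions 1–3, $\mathcal W_{p/2}(\Phi_T(\mathbf Q),\Phi_T(\mathbf Q^\circ))=o(L^{-1/2})$.*

*Proof.* The functional $\Phi_T$ is Lipschitz in the supremum norm, uniformly in $T$. Lemma 3 replaces $\mathbf Z$ by a bounded, finitely dependent process $\mathbf U$. Lemma 6 replaces $\mathbf U$ by a Gaussian process, and Lemma 5 replaces the deviation of that process by $\mathbf Q^\circ$. Each step costs $o(L^{-1/2})$ in $\mathcal W_{p/2}$. QED

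Fix $i,j$ and a closed interval $\Omega\subset[0,\pi]$ of positive length. Let $\rho=|f_{ij}|^2/(f_{ii}f_{jj})$ be the squared coherence, and set
$$M_T^{[ij]}=\max_{\lambda_l\in\Omega}\frac{|Q_{ij}(\lambda_l)|^2}{\kappa f_{ii}(\lambda_l)f_{jj}(\lambda_l)},\qquad \sigma=1+\max_\Omega\rho.$$
For large $T$, let $u_T$ be the unique solution of $\Sigma_T(u_T)=1$, where
$$\Sigma_T(u)=\sum_{\lambda_l\in\Omega}H(\rho(\lambda_l),u),\qquad H(\rho,u)=\frac1\pi\int_0^\pi\exp\Big(-\frac u{1+\rho\cos\theta}\Big)d\theta.\tag{9}$$

**Theorem 4.** *Under Assumptions 1–3, $u_T/\log B\to\sigma$ and*
$$\mathcal W_{p/4}\big(M_T^{[ij]}-u_T,\ \sigma G\big)\to0.$$

*Proof.* Let $M_T^\circ$ be the same statistic computed from $\mathbf Q^\circ$. The square roots of both statistics have the form (8), and $\|(M_T^\circ)^{1/2}\|_{p/2}=O(L^{1/2})$. Under the coupling of Theorem 3, the Cauchy–Schwarz inequality gives
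$$\|M_T^{[ij]}-M_T^\circ\|_{p/4}=o(L^{-1/2})\,O(L^{1/2})=o(1).$$
Lemma 7 completes the proof. QED

Remark. Take $\Omega=[0,\pi]$. Laplace's method gives the following values of $u_T/\sigma$, up to $o(1)$.

| Squared coherence | $u_T/\sigma$ |
|---|---|
| $\rho\equiv0$ | $L$ |
| $\rho\equiv\rho_0\in(0,1]$ | $L-\frac12\log(2\pi\rho_0L/\sigma)$ |
| unique maximum at an interior $\lambda^*$, with $\rho''(\lambda^*)<0$ | $L-\log\{\pi L\sqrt{-\rho(\lambda^*)\rho''(\lambda^*)}/\sigma\}$ |

For $i=j$ we have $\rho\equiv1$, so $u_T=2L-\log(\pi L)+o(1)$. The first row agrees in form with the limit of Rosuel, Loubaton and Vallet (2021) for the sample coherence of independent Gaussian series.

Remark. Theorems 2 and 5 of Wu and Zaffaroni (2015) use the centering $2L-\log(\pi L)$ for all $i,j$. When $i\ne j$, positive definiteness forces $\sigma<2$, so the statistic centered in that way tends to $-\infty$ in probability. The reason is that the variance of $Q_{ij}$ is shared between its real and imaginary parts.

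Their Lemma 10 bounds the uniform error by $O(\sqrt{B\log B/T})$. We obtain the exact constant under our weaker conditions.

**Theorem 5.** *Under Assumptions 1–3, for all $i,j$ and $1\le\nu\le p/2$,*
$$\frac T{B\log B}\Big\|\sup_{0\le\lambda\le\pi}|\hat f_{Tij}(\lambda)-\mathbb E\hat f_{Tij}(\lambda)|\Big\|_\nu^2\to V_{ij}:=\kappa\max_\lambda\{f_{ii}(\lambda)f_{jj}(\lambda)+|f_{ij}(\lambda)|^2\}.$$

*Proof.* The lower bound follows from Theorem 4, applied to arbitrarily short intervals containing a maximizer.

For the upper bound, Theorem 3 lets us work with $\sup_{\lambda,\theta}\operatorname{Re}\{e^{\imath\theta}Q_{ij}^\circ(\lambda)\}$. Restrict $\lambda$ and $\theta$ to grids of mesh $1/(BL)$ and $1/L$. By Bernstein's inequality for trigonometric polynomials and the continuity of $\mathbf f^{1/2}$, this costs $o(1)\sup|\boldsymbol\Xi|$, which is $o(\sqrt L)$ in $L^\nu$.

Fix a small $\gamma>0$. The grid frequencies within $B^{\gamma-1}$ of $0$ or $\pi$ give $O(B^\gamma L^2)$ Gaussian variables of bounded variance, and so contribute at most $C\sqrt{\gamma L}$. By (22) below, the other $O(BL^2)$ variables have variance at most $V_{ij}/2+o(1)$. Their maximum has $L^\nu$ norm at most $\{(V_{ij}+o(1))L\}^{1/2}$. Now let $\gamma\to0$. QED

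## 4 Appendix

This section contains the lemmas used above. Unless stated otherwise, Assumptions 1–3 hold, $T$ is large, and $C,c>0$ do not depend on $T$. Put
$$q=p/2,\qquad k=\lceil T/B\rceil,\qquad m=\lfloor B^{1/(100p)}\rfloor,$$
so that $k/L^3\to\infty$.

A trigonometric polynomial $P$ of degree at most $D$ is bounded by twice its maximum modulus on $\Lambda_D=\{\pi l/(4D):0\le l<8D\}$. We write $\Lambda=\Lambda_B$. For random $P$ it follows that
$$\|\sup_\lambda|P(\lambda)|\|_r\le C\sup_\lambda\|P(\lambda)\|_{r\vee\log D}.\tag{10}$$
In particular, $\|\sup|\boldsymbol\Xi|\|_r=O(\sqrt L)$ for fixed $r$. We also use the Hanson–Wright inequality: for a standard normal vector $z$ and $r\ge2$,
$$\|z'Az-\operatorname{tr}A\|_r\le C(\sqrt r\,|A|+r|A|_{\rm op})\le Cr|A|.\tag{11}$$

**Lemma 1.** *Fix $r\ge2$. Let $F_l\in L^r$ be at most $B^C$ complex functions of the innovations, and put*
$$S=\Big(\sum_v\max_l|\Delta_vF_l|^2\Big)^{1/2},\quad S_0=\max_l\Big(\sum_v|\Delta_vF_l|^2\Big)^{1/2},\quad S_\infty=\sup_{v,l}|\Delta_vF_l|.$$
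*Then*
$$\|\max_l|F_l-\mathbb EF_l|\|_r\le C\sqrt L\,\|S\|_r,\tag{12}$$
$$\|\max_l|F_l-\mathbb EF_l|\|_r\le C\big(\sqrt L\,\|S_0\|_r+\|S\|_r+L^2\|S_\infty\|_r\big).\tag{13}$$

*Proof.* We use Theorem 1.4 of Ivanisvili, van Handel and Volberg (2020). Let $x$ be a finite vector of independent symmetric signs, let $x^v$ be $x$ with its $v$th sign reversed, and let $g$ take values in a Banach space. Then
$$\|g(x)-\mathbb Eg(x)\|_r\le\frac12\int_0^\infty\Big\|\sum_v\chi_v(t)\{g(x)-g(x^v)\}\Big\|_r\frac{dt}{\sqrt{e^{2t}-1}}.$$
Here the $\chi_v(t)$ are iid, independent of $x$, and obtained by standardizing a random sign with mean $e^{-t}$.

For $|v|\le N$, let $x_v$ select either $\epsilon_v$ or $\epsilon_v^*$. Let $g(x)$ be the resulting vector $(F_l)$, with the maximum norm. Jensen's inequality gives
$$\|F-\mathbb E(F\mid\epsilon_v,|v|>N)\|_r\le\|g(x)-g(-x)\|_r\le2\|g(x)-\mathbb E_xg(x)\|_r.$$
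The differences $g(x)-g(x^v)$ have the same joint law as the $\Delta_vF$. Apply the quoted theorem conditionally on $(\epsilon,\epsilon^*)$, use Minkowski's inequality, and let $N\to\infty$. By reverse martingale convergence, the left side of (12) is at most $\int_0^\infty J(t)(e^{2t}-1)^{-1/2}dt$, where
$$J(t)=\sup_N\Big\|\max_l\Big|\sum_{|v|\le N}\chi_v(t)\Delta_vF_l\Big|\Big\|_r.$$

Let $\tau=t\wedge1$. Then $|\chi_v(t)|\le C\tau^{-1/2}$, $\|\chi_v(t)\|_r\le C\tau^{1/r-1/2}$, and $(e^{2t}-1)^{-1/2}\le Ce^{-t}\tau^{-1/2}$. Conditionally on the innovations, symmetrization and Hoeffding's inequality give the first bound below, and Bernstein's inequality gives the second:
$$J(t)\le C\sqrt L\,\tau^{1/r-1/2}\|S\|_r,\qquad J(t)\le C\big(\sqrt L\,\|S_0\|_r+L\tau^{-1/2}\|S_\infty\|_r\big).$$
Integrating the first bound proves (12). Using the first for $t\le L^{-r/2}$ and the second for $t>L^{-r/2}$ proves (13). QED

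Let $X,Y$ be centered scalar processes of the form (1), possibly depending on $T$, for which $\Theta_X=\Theta_{0,p}(X)$ and $\Theta_Y$ are finite. Put
$$Q_{XY}(\lambda)=\frac1{2\pi\sqrt{TB}}\sum_{s,t=1}^Ta_{t-s}e^{-\imath(t-s)\lambda}(X_sY_t-\mathbb EX_sY_t).$$
For $1\le b\le k$ let $J_b=\{(b-2)B+1,\dots,(b+1)B\}$. No integer lies in more than three of these blocks. With $I$ ranging over intervals, define
$$X_b^*(\lambda)=\max_{I\subset J_b}\Big|\sum_{t\in I}X_te^{\imath t\lambda}\Big|,\qquad X_b^{**}=\max_{\lambda\in\Lambda}X_b^*(\lambda),$$
$$w_{b,h}(X)=\Big(\sum_{s\in J_b}|\Delta_{s-h}X_s|^2\Big)^{1/2},\qquad \omega_X=B^{-1/2}\sum_{h\ge0}\|w_{1,h}(X)\|_p.$$
Then $\Theta_{0,2}(X)\le\omega_X\le\sqrt3\,\Theta_X$. Rare large values of $X$ affect $\omega_X$ much less than $\Theta_X$, which is why the endpoint $\nu=p/4$ can be reached.

**Lemma 2.** *The following bounds hold with constants depending only on $p$ and $K$.*

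*(a) $\|X_b^{**}\|_p\le C\sqrt{BL}\,\omega_X$.*

*(b) For the family $Q_{XY}(\lambda)$, $\lambda\in\Lambda$,*
$$\|S\|_q\le C(\sqrt L\,\omega_X\omega_Y+B^{-1/2}\Theta_X\Theta_Y),\qquad\|S_\infty\|_q\le C\sqrt L\,B^{-1/4}\Theta_X\Theta_Y.$$

*(c) $\|\sup_\lambda|Q_{XY}|\|_q\le C(L\omega_X\omega_Y+\sqrt{L/B}\,\Theta_X\Theta_Y)$.*

*(d) $\|\max_\Lambda\sum_bX_b^*(\lambda)^2\|_q\le C(T\omega_X^2+\sqrt{LT}\,\Theta_X^2)$.*

*Proof.* For (a), apply (12) to the sums indexed by $(I,\lambda)$. Minkowski's inequality gives $S\le\sum_hw_{b,h}(X)$.

For (b), set
$$\xi_{v,b}^X=\sum_{s\in J_b}|\Delta_vX_s|,\qquad\xi_v^X=\sum_b\xi_{v,b}^X,\qquad D_v^{XY}(\lambda)=\sum_b\xi_{v,b}^XY_b^*(\lambda).$$
If $(b-1)B<s\le bB$, summation by parts gives $|\sum_{t=1}^Ta_{t-s}e^{\pm\imath t\lambda}Y_t|\le CY_b^*(\lambda)$. Also $\Delta_v(X_sY_t)=Y_t\Delta_vX_s+X_s\Delta_vY_t-\Delta_vX_s\Delta_vY_t$. Therefore
$$\sqrt{TB}\,|\Delta_vQ_{XY}(\lambda)|\le C\{D_v^{XY}(\lambda)+D_v^{YX}(\lambda)+\xi_v^X\xi_v^Y\}.\tag{14}$$
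For any $y_b\ge0$, writing $s=v+h$ and using Minkowski's inequality in $h$, we have
$$\Big\{\sum_v\Big(\sum_by_b\xi_{v,b}^X\Big)^2\Big\}^{1/2}\le\sqrt3\sum_h\Big\{\sum_by_b^2\,w_{b,h}(X)^2\Big\}^{1/2}.\tag{15}$$
Take $y_b=Y_b^{**}$. Since $q\ge2$, the right side has $L^q$ norm at most
$$C\sqrt k\,\|Y_1^{**}\|_p\sum_h\|w_{1,h}(X)\|_p\le C\sqrt{TBL}\,\omega_X\omega_Y.$$

Next, $\|\xi_v^X\|_p\le3\Theta_X$ and $\sum_v\|\xi_v^X\|_p\le CT\Theta_X$. Hence $\{\sum_v(\xi_v^X\xi_v^Y)^2\}^{1/2}$ has $L^q$ norm at most $C\sqrt T\,\Theta_X\Theta_Y$. Moreover,
$$\|\sup_v\max_\Lambda D_v^{XY}\|_q\le\|\sup_v\xi_v^X\|_p\,\|\max_bY_b^{**}\|_p\le C(Tk)^{1/p}\sqrt{BL}\,\Theta_X\Theta_Y.$$
As $(Tk)^{1/p}\le C\sqrt T B^{-1/4}$, this proves (b). Part (c) follows from (b) and (12).

For (d), let $\mathcal P_v=\mathbb E(\cdot\mid\epsilon_s,s\le v)-\mathbb E(\cdot\mid\epsilon_s,s<v)$. Then $X_t=\sum_h\mathcal P_{t-h}X_t$ and $\|\mathcal P_{t-h}X_t\|_2\le\delta_{h,2}(X)$. Doob's inequality gives $\mathbb EX_b^*(\lambda)^2\le CB\omega_X^2$. Since $|\Delta_vX_b^*|\le\xi_{v,b}^X$,
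$$\Big|\Delta_v\sum_bX_b^*(\lambda)^2\Big|\le2D_v^{XX}(\lambda)+(\xi_v^X)^2.$$
By (12) and the bounds above, the maximum of the centered sums has $L^q$ norm at most $C(L\sqrt{TB}\,\omega_X^2+\sqrt{LT}\,\Theta_X^2)$. Finally, $L\sqrt{TB}\le T$. QED

Following Liu and Wu (2010), let $\tilde Z_{it}=\mathbb E(Z_{it}\mid\epsilon_{t-m},\dots,\epsilon_t)$. With $\varphi(x)=\max\{-m^2,\min(x,m^2)\}$, define
$$U_{it}=\varphi(\tilde Z_{it})-\mathbb E\varphi(\tilde Z_{it}),\qquad\mathbf V_t=\mathbf Z_t-\mathbf U_t.$$
Let $\mathbf f_U$ and $\mathbf Q_U$ denote the spectral density and the deviation (3) of $\mathbf U$.

**Lemma 3.** *We have $\sup_\lambda|\mathbf f-\mathbf f_U|=o(1/L)$ and $\|\sup_\lambda|\mathbf Q-\mathbf Q_U|\|_q=o(L^{-1/2})$.*

*Proof.* Conditional expectation and $\varphi$ are contractions. So the components of $\tilde{\mathbf Z}$, $\mathbf U$ and $\mathbf V$ all have $\Theta_{0,p}\le C$.

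*Step 1: the remainder.* Apply Burkholder's inequality to the martingale $\mathbb E(Z_{i0}\mid\epsilon_{-h},\dots,\epsilon_0)$, $h\ge m$. It gives $\|Z_{i0}-\tilde Z_{i0}\|_p\le C\Psi_{m,p}(Z_i)$. Hence
$$\Theta_{0,p}(Z_i-\tilde Z_i)\le Cd_{m,p}(Z_i)=o(1/L).$$

Let $X$ be $U_i$ or $\tilde Z_i-U_i$. Then $w_{b,h}(X)=0$ for $h>m$. For $h\le m$, $w_{b,h}(X)^2$ is a sum of $3B$ variables that are $m$-dependent and bounded in $L^q$. Splitting it into $m+1$ sums of independent terms gives $\|w_{b,h}^2-\mathbb Ew_{b,h}^2\|_q\le C\sqrt{mB}$. So, with $e_{b,h}=|w_{b,h}^2-\mathbb Ew_{b,h}^2|^{1/2}$,
$$w_{b,h}(X)\le\sqrt{3B}\,\delta_{h,2}(X)+e_{b,h},\qquad\|e_{b,h}\|_p\le C(mB)^{1/4}.\tag{16}$$
For $X=\tilde Z_i-U_i$, the bounded fourth moment gives $\|X_0\|_2\le Cm^{-2}$. Thus $\omega_X\le C(m^{-1}+m^{5/4}B^{-1/4})$. Altogether,
$$\omega_{V_i}=o(1/L).$$
Orthogonality of the $\mathcal P_v$ gives $\sum_u|\mathbb EX_0Y_u|\le\Theta_{0,2}(X)\Theta_{0,2}(Y)$ for any $X,Y$, and the first assertion follows.

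Now decompose
$$Q_{Z_iZ_j}-Q_{U_iU_j}=Q_{V_iV_j}+Q_{U_iV_j}+Q_{V_iU_j}.$$
Lemma 2(c) gives the required bound for the first term. By symmetry, it remains to treat $Q_{XY}$ with $X=U_i$ and $Y=V_j$.

*Step 2: the bounded process.* Cut $J_b$ into consecutive pieces of length $m$. The sums of $X_te^{\imath t\lambda}$ over the pieces are bounded by $2m^3$, and their variances add up to $O(B)$. Pieces of the same parity are independent. Doob's and Bernstein's inequalities give, for all $\lambda$ and $r\ge2$,
$$\|X_b^*(\lambda)\|_r\le C(\sqrt{rB}+rm^3).\tag{17}$$

The $X_b^*$ are independent within each residue class of $b$ modulo 4. For independent $\zeta_b\ge0$, Rosenthal's inequality holds in the form
$$\Big\|\sum\zeta_b\Big\|_r\le C\Big\{\sum\mathbb E\zeta_b+r\Big(\sum\mathbb E\zeta_b^r\Big)^{1/r}\Big\}$$
with an absolute constant (Boucheron, Lugosi and Massart, 2013, Chapter 15). Take $r=L$ and note that $|\Lambda|^{1/L}\le C$. Then
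$$\Big\|\max_\Lambda\sum_bX_b^*(\lambda)^4\Big\|_{p/4}\le CB^2(k+L^3k^{1/L})\le CkB^2.\tag{18}$$
The last step holds because $k\ge L^3$ implies $L^3k^{1/L-1}\le L^{3/L}\le C$.

*Step 3: the cross term.* By (14) and (15), $\|S_0\|_q\le C(TB)^{-1/2}\|I_1+I_2\|_q+CB^{-1/2}$, where
$$I_1=\sum_h\max_\Lambda\Big\{\sum_bX_b^{*2}w_{b,h}(Y)^2\Big\}^{1/2},\qquad I_2=\sum_h\max_\Lambda\Big\{\sum_bY_b^{*2}w_{b,h}(X)^2\Big\}^{1/2}.$$
The Cauchy–Schwarz inequality, (18), and Minkowski's inequality in $L^{p/4}$ give
$$\|I_1\|_q\le C(kB^2)^{1/4}\sum_hk^{1/4}\|w_{1,h}(Y)\|_p\le C\sqrt{TB}\,\omega_Y.$$
By (16) and Lemma 2(a) and (d),
$$\begin{aligned}\|I_2\|_q&\le C\sqrt B\,\Big\|\max_\Lambda\sum_bY_b^{*2}\Big\|_q^{1/2}+Cm\sqrt k\,\|Y_1^{**}\|_p(mB)^{1/4}\\&\le C\sqrt{TB}\,\{\omega_Y+(L/T)^{1/4}+\sqrt L\,m^{5/4}B^{-1/4}\}.\end{aligned}$$
Hence $\|S_0\|_q=o(1/L)$. Lemma 2(b) gives $\|S\|_q+L^2\|S_\infty\|_q=o(L^{-1/2})$, and (13) finishes the proof. QED

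Let $\boldsymbol\eta_t$ be iid $N(0,\mathbf I_n)$, and put
$$\mathbf E(\lambda)=(TB)^{-1/2}\sum_{s,t=1}^Ta_{t-s}e^{-\imath(t-s)\lambda}(\boldsymbol\eta_s\boldsymbol\eta_t'-\mathbb E\boldsymbol\eta_s\boldsymbol\eta_t').$$
The next lemma uses transport along the Ornstein–Uhlenbeck flow (Otto and Villani, 2000), in the Stein kernel form of Ledoux, Nourdin and Peccati (2015). Fang and Koike (2023) used such bounds of high order to obtain moderate deviations. We estimate the displacement separately in each direction.

**Lemma 4.** *Suppose only that Assumption 1 holds and $B\le T/2$. There is a coupling of $(\boldsymbol\eta_t)$ and $(\mathbf N_u)$ such that, for all $\lambda$ and $2\le r\le k$,*
$$\|\mathbf E(\lambda)-\boldsymbol\Xi(\lambda)\|_r\le Cr(k^{-1/2}+B^{-1/2}).$$

*Proof.* Stack $\boldsymbol\eta_1,\dots,\boldsymbol\eta_T$ into a vector $z$. For $\alpha=(u,i,j)$ with $1\le u\le B$, write
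$$F_\alpha=(T-u)^{-1/2}\sum_{s=1}^{T-u}\eta_{is}\eta_{j,s+u}=z'A_\alpha z.$$
Here $A_\alpha$ is symmetric, has trace zero, and satisfies $|A_\alpha|_{\rm op}\le CT^{-1/2}$. The vector $F$ has identity covariance. Put $\tau_{\alpha\beta}=2z'A_\alpha A_\beta z$, so that $\mathbb E\tau=I$. Gaussian integration by parts gives
$$\mathbb EF_\alpha\phi(F)=\sum_\beta\mathbb E\tau_{\alpha\beta}\partial_\beta\phi(F).$$

Let $N$ be standard normal and independent of $z$, and let $F^\theta=F\cos\theta+N\sin\theta$ for $0\le\theta\le\pi/2$. For smooth, compactly supported $\phi$,
$$\frac d{d\theta}\mathbb E\phi(F^\theta)=\sin\theta\cos\theta\;\mathbb E\operatorname{tr}\{(I-\tau)\nabla^2\phi(F^\theta)\}=\mathbb E\,v_\theta(F^\theta)'\nabla\phi(F^\theta),$$
where $v_\theta(x)=\cos\theta\;\mathbb E\{(I-\tau)N\mid F^\theta=x\}$.

So the laws of $F^\theta$ form a weakly continuous solution of the continuity equation, with square integrable velocity $v$. For such a solution, Theorem 8.2.1 of Ambrosio, Gigli and Savaré (2008) provides a random absolutely continuous path $\Gamma$ such that $\dot\Gamma_\theta=v_\theta(\Gamma_\theta)$ and $\Gamma_\theta$ is distributed as $F^\theta$. By gluing, we may take $F=\Gamma_0$ and $(\mathbf N_u)_{u\le B}=\Gamma_{\pi/2}$. For every fixed vector $y$, Minkowski's and Jensen's inequalities give
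$$\|y'(\Gamma_0-\Gamma_{\pi/2})\|_r\le\|y'(\tau-I)N\|_r\le\sqrt r\,\Big(\sum_\alpha\|\{(\tau-I)y\}_\alpha\|_r^2\Big)^{1/2}.$$

Apart from the lag-zero term, the real and imaginary parts of each entry of $\mathbf E(\lambda)$ have the form $y'F$ with $\max_\alpha|y_\alpha|\le CB^{-1/2}$. Then $A_y=\sum y_\alpha A_\alpha$ satisfies $|A_y|^2=|y|^2/2\le C$ and $|A_y|_{\rm op}\le Ck^{-1/2}$. Applying (11) to $A_\alpha A_y$ gives
$$\|\{(\tau-I)y\}_\alpha\|_r\le CT^{-1/2}(\sqrt r+rk^{-1/2})\le C\sqrt{r/T}.$$
There are $n^2B$ indices $\alpha$, so the displacement has norm at most $Crk^{-1/2}$.

The lag-zero term has norm at most $CrB^{-1/2}$, by (11). Replacing the factors $(1-u/T)^{1/2}$ by 1 in the Gaussian sum costs at most $C\sqrt r/k$. QED

Let $\mathbf U^{\rm g}$ be a centered Gaussian process with the autocovariances of $\mathbf U$, and let $\mathbf Q_{\rm g}$ be its deviation (3).

**Lemma 5.** *There is a coupling such that $\|\sup_\lambda|\mathbf Q_{\rm g}-\mathbf Q^\circ|\|_r=o(L^{-1/2})$ for every fixed $r$.*

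*Proof.* The function $\mathbf f_U$ is a trigonometric polynomial of degree at most $m$. By Lemma 3, its eigenvalues lie in a fixed compact subset of $(0,\infty)$. Hence $\mathbf h=\mathbf f_U^{1/2}$ has second derivative $O(m^2)$, and $\sup|\mathbf h-\mathbf f^{1/2}|=o(1/L)$.

Write $\mathbf h(\lambda)=\sum_j\mathbf h_je^{\imath j\lambda}$. The $\mathbf h_j$ are real, because $\mathbf h(-\lambda)=\overline{\mathbf h(\lambda)}$, and $|\mathbf h_j|\le Cm^2/(1+j^2)$. We may take $\mathbf U_t^{\rm g}=\sqrt{2\pi}\sum_j\mathbf h_j\boldsymbol\eta_{t-j}$.

Put $c(s,t)=a_{t-s}1\{1\le s,t\le T\}$. Define $\mathbf E_{ij}$ like $\mathbf E$, but summing over $\mathbb Z^2$ with weights $c(s+i,t+j)$. Then
$$\mathbf Q_{\rm g}-\mathbf h\mathbf E\mathbf h=\sum_{i,j\in\mathbb Z}e^{\imath(i-j)\lambda}\,\mathbf h_i(\mathbf E_{ij}-\mathbf E)\mathbf h_j'.$$
By bounded variation, a unit shift changes the array $c$ by $O(T)$ in $\ell^1$. Since $c$ is bounded, the shift $(i,j)$ changes it by at most $C\{T(|i|+|j|)\}^{1/2}$ in $\ell^2$. Now (10) and (11) give
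$$\|\sup|\mathbf E_{ij}-\mathbf E|\|_r\le C\{(|i|+|j|)/B\}^{1/2}\log(B+|i|+|j|).$$
Summing, $\|\sup|\mathbf Q_{\rm g}-\mathbf h\mathbf E\mathbf h|\|_r\le Cm^4LB^{-1/2}$.

Lemma 4 and (10) give
$$\|\sup|\mathbf E-\boldsymbol\Xi|\|_r\le CL(k^{-1/2}+B^{-1/2})=o(L^{-1/2}).$$
Finally, $\|\sup|\mathbf h\boldsymbol\Xi\mathbf h-\mathbf Q^\circ|\|_r=o(1/L)\,O(\sqrt L)$. QED

We next use the smooth maximum, as in Chernozhukov, Chetverikov and Kato (2013), and interpolation under local dependence, as in Röllin (2013). Let $\phi$ be 1-Lipschitz, and let $\phi_\beta$ be its convolution with the $N(0,\beta^{-2})$ density. For a vector $y$ with at most $B^C$ coordinates, put $\psi(y)=\phi_\beta(\beta^{-1}\log\sum_le^{\beta y_l})$. Then
$$|\psi(y)-\phi(\max_ly_l)|\le CL/\beta,\qquad\sum_{l_1,\dots,l_j}|\partial_{l_1}\cdots\partial_{l_j}\psi|\le C\beta^{j-1}\quad(j=1,2,3).\tag{19}$$

**Lemma 6.** *We have $\mathcal W_q(\Phi_T(\mathbf Q_U),\Phi_T(\mathbf Q_{\rm g}))\le CB^{-c}$.*

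*Proof.* Since $\Theta_{0,2p}(U_i)\le Cm^3$, Lemma 2(c) with $2p$ in place of $p$ gives $\|\sup|\mathbf Q_U|\|_{2q}\le CLm^6$. The same bound holds for $\mathbf Q_{\rm g}$, by Lemma 5.

Choose a $B^{-2}$-net $(\mu_l,\mathbf A_l)$, with at most $B^C$ points, in the set $\{(\lambda,e^{\imath\theta}\mathbf A):(\lambda,\mathbf A)\in\mathcal I_T,\ \theta\in\mathbb R\}$. For data $x\in\mathbb R^{nT}$, let $\mathbf Q_x$ be (3) with the centering common to $\mathbf U$ and $\mathbf U^{\rm g}$. Put $F_l(x)=\operatorname{Re}\operatorname{tr}\{\mathbf A_l\mathbf Q_x(\mu_l)\}$. Then
$$|\Phi_T(\mathbf Q_x)-\max_lF_l(x)|\le CB^{-1}\sup|\mathbf Q_x|.$$
Each $F_l$ is quadratic, with second derivatives $O((TB)^{-1/2})$. Let $\mathcal H=\psi\circ F$.

Take $\mathbf U$ and $\mathbf U^{\rm g}$ independent. Set $x=\mathbf U\cos\theta+\mathbf U^{\rm g}\sin\theta$ and $\dot x=dx/d\theta$. Then $\mathbb E\dot x_\alpha=0$ and $\mathbb E\dot x_\alpha x_{\alpha'}=0$ for all coordinates $\alpha,\alpha'$, and
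$$\frac d{d\theta}\mathbb E\mathcal H(x)=\sum_\alpha\mathbb E\,\dot x_\alpha\partial_\alpha\mathcal H(x).$$

Fix $\alpha=(i,t)$. Let $x^{(1)}$ and $x^{(2)}$ be $x$ with the coordinates at times within $m$ and $2m$ of $t$, respectively, set to zero. Two Taylor expansions give
$$\partial_\alpha\mathcal H(x)=\partial_\alpha\mathcal H(x^{(1)})+\sum_{\alpha'=(j,s):\,|s-t|\le m}x_{\alpha'}\,\partial_\alpha\partial_{\alpha'}\mathcal H(x^{(2)})+\text{remainder}.$$
By $m$-dependence, $\dot x_\alpha$ is independent of $x^{(1)}$, and $(\dot x_\alpha,x_{\alpha'})$ is independent of $x^{(2)}$. So only the remainder contributes to the expectation.

The remainder has $O(m^2)$ terms. Each is a product of two coordinates of $x$ and a third derivative of $\mathcal H$. The derivative is taken in coordinates within $2m$ of $t$, at a point obtained from $x$ by shrinking those coordinates. Let $g$ be the supremum of $|\partial_{\alpha'}F_l|$ over all such coordinates and points, and over $l$. Summation by parts, (17) with $r=L$, and the analogous Gaussian bound give
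$$\|g\|_6\le C(TB)^{-1/2}(\sqrt{BL}+m^3)\le C\sqrt{L/T}.$$

By (19), the third derivatives are at most $C\{\beta^2g^3+\beta g(TB)^{-1/2}\}$. For $\beta\ge1$, this has $L^2$ norm at most $C\beta^2L^{3/2}T^{-1}B^{-1/2}$. Also $\|\dot x_\alpha x_{\alpha'}x_{\alpha''}\|_2\le Cm^6$. Summing over $\alpha$ and integrating in $\theta$, we obtain
$$|\mathbb E\mathcal H(\mathbf U)-\mathbb E\mathcal H(\mathbf U^{\rm g})|\le Cm^8\beta^2L^{3/2}B^{-1/2}.$$

Take $\beta=B^{1/6}$. By (19) and Kantorovich duality, the $\mathcal W_1$ distance between the two statistics is $O(B^{-1/8})$. Hölder's inequality between $L^1$ and $L^{2q}$ then bounds their $\mathcal W_q$ distance by $CB^{-1/(8p)}Lm^6\le CB^{-c}$. QED

It remains to study the Gaussian maxima. Put
$$R(t)=\frac2{\kappa B}\sum_{u=1}^Ba_u^2\cos(ut/B),\qquad R_\infty(t)=\frac1\kappa\int K^2(u)\cos(ut)\,du.$$
Since $K^2$ has bounded variation, for $0\le t\le2\pi B$ we have
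$$|R(t)|\le\frac C{\min(t,2\pi B-t)},\qquad|R_\infty(t)|\le\frac Ct,\qquad|R(t)-R_\infty(t)|\le\frac{C(1+t)}B.\tag{20}$$
Thus $R-R_\infty=O(B^{-1/2})$ on $[0,\pi B]$. Fix $r_1$ with $\sup_{t\ge1}|R_\infty(t)|<r_1<1$. Direct calculation from (7) gives, for any matrices $\mathbf H_1,\mathbf H_2$,
$$\kappa^{-1}\mathbb E\operatorname{tr}\{\mathbf H_1\boldsymbol\Xi(\lambda)\}\operatorname{tr}\{\mathbf H_2\boldsymbol\Xi(\mu)\}=R(B(\lambda-\mu))\operatorname{tr}(\mathbf H_1\mathbf H_2)+R(B(\lambda+\mu))\operatorname{tr}(\mathbf H_1\mathbf H_2').\tag{21}$$

Fix a sufficiently small $\gamma>0$, and call $\lambda$ *interior* if $B^{\gamma-1}\le\lambda\le\pi-B^{\gamma-1}$. Let $\zeta=Q_{ij}^\circ/(\kappa f_{ii}f_{jj})^{1/2}$. Let $x,y$ be the $i$th and $j$th columns of $\mathbf f^{1/2}(\lambda)$, scaled to unit length. Then
$$\operatorname{Re}\{e^{\imath\theta}\zeta(\lambda)\}=\kappa^{-1/2}\operatorname{tr}\{\mathbf H\boldsymbol\Xi(\lambda)\},\qquad\mathbf H=\tfrac12(e^{\imath\theta}yx^*+e^{-\imath\theta}xy^*).$$
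The matrix $\mathbf H$ is Hermitian, and $|x^*y|^2=\rho(\lambda)$. For interior $\lambda$, (20) and (21) give
$$\operatorname{Var}\operatorname{Re}\{e^{\imath\theta}\zeta(\lambda)\}=|\mathbf H|^2\{1+O(B^{-\gamma})\},\qquad|\mathbf H|^2=\tfrac12\{1+\rho(\lambda)\cos(2\theta+\theta_\lambda)\},\tag{22}$$
for some phase $\theta_\lambda$. By the Cauchy–Schwarz inequality in (21), two such projections at distinct interior points $\lambda_l,\lambda_{l'}$ have correlation at most $\min(r_1,C/|l-l'|)$ in absolute value.

We use the normal comparison lemma (Leadbetter, Lindgren and Rootzén, 1983, Theorem 4.2.1). Consider the probability that standard normal variables all stay below given levels, each at least $y>0$. If some of the correlations $\varrho$ are replaced by zero, the lemma bounds the change in this probability by the sum of $|\varrho|(1-\varrho^2)^{-1/2}e^{-y^2/(1+|\varrho|)}$ over the affected pairs.

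In our applications there are $O(B)$ groups of $O(B^\gamma)$ variables. The correlations between groups $l\ne l'$ obey the bound just given, and $y^2\ge2(1-2\gamma)L$. Making the groups independent then changes the probability by at most
$$CL\,B^{1+2\gamma-2(1-2\gamma)/(1+r_1)}\le CB^{-c}.\tag{23}$$

**Lemma 7.** *Let $M_T^\circ=\max_{\lambda_l\in\Omega}|\zeta(\lambda_l)|^2$. Then $u_T/L\to\sigma$, and $\mathcal W_r(M_T^\circ-u_T,\sigma G)\to0$ for every $r\ge1$.*

*Proof.* By (9), $\Sigma_T(u)=\int e^{-u/s}\,\Pi_T(ds)$ for a measure $\Pi_T$ on $(0,\sigma]$ of mass at most $B+1$. Since $\rho$ is continuous, $\Pi_T[\sigma-\delta,\sigma]\ge c_\delta B$ for every small $\delta>0$. Hence $u_T/L\to\sigma$. It follows that $(0,\sigma-\delta]$ contributes $o(1)$ to $\Sigma_T(u_T+x)$, and so
$$\Sigma_T(u_T+x)\to e^{-x/\sigma}\quad\text{for each fixed }x.$$
For $x\ge0$, the representation also gives $\Sigma_T(u_T+x)\le e^{-x/\sigma}$ and $\Sigma_T(u_T-x)\ge e^{x/\sigma}$.

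In polar coordinates one sees that $H(\rho,u)=\mathbb P\{(1+\rho)N_1^2+(1-\rho)N_2^2>2u\}$ for independent standard normal $N_1,N_2$. By (22), at interior points $\mathbb P(|\zeta(\lambda_l)|^2>u)$ lies between the two values $H(\rho(\lambda_l),u(1\pm CB^{-\gamma}))$. At the other $O(B^\gamma)$ grid points, $\mathbb E|\zeta|^2\le3$, so this probability is at most $e^{-u/6}$. The union bound gives
$$\mathbb P(M_T^\circ>u_T+x)\le Ce^{-cx},\qquad x\ge0.$$

Now let $u\ge u_0=(1-\gamma)\sigma L$. The non-interior points contribute $O(B^{-c})$, both to $\Sigma_T(u)$ and to $\mathbb P(M_T^\circ>u)$. For $D=\lceil B^\gamma\rceil$ equally spaced angles,
$$|z|\cos(\pi/D)\le\max_\theta\operatorname{Re}(e^{\imath\theta}z)\le|z|.$$
Apply (23) with the $D$ projections at each interior $\lambda_l$ as a group. Then use $\prod(1-p_l)=\exp(-\sum p_l)+O(\max p_l)$. Uniformly in $u\ge u_0$, this gives
$$e^{-\Sigma_T(u(1-CB^{-\gamma}))}-CB^{-c}\le\mathbb P(M_T^\circ\le u)\le e^{-\Sigma_T(u(1+CB^{-\gamma}))}+CB^{-c}.$$
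Convergence in distribution follows.

For $1\le x\le u_T-u_0$, the upper bound yields
$$\mathbb P(M_T^\circ\le u_T-x)\le\exp(-e^{(x-1)/\sigma})+CB^{-c}.$$
This probability decreases in $x$ and vanishes for $x>u_T$. Since $u_T-u_0\ge cL$ and $u_T\le3L$, it is at most $Ce^{-cx}$ for all $x\ge0$. Both tails are therefore uniformly exponential, and all moments converge. QED

**Lemma 8.** *Let $n=1$ and $v_T=2L+\log(\kappa_2/\kappa)$. Then $\mathcal W_r(\kappa^{-1}\sup_\lambda\Xi(\lambda)^2-v_T,\,2G)\to0$ for every $r\ge1$.*

*Proof.* Put $X(t)=\kappa^{-1/2}\Xi(t/B)$, and let $Y$ be a centered stationary Gaussian process with covariance $R_\infty$. Let $X^*$ and $Y^*$ be the suprema of $|X|$ and $|Y|$ over $I=[B^\gamma,\pi B-B^\gamma]$.

The process $Y$ is smooth, $R_\infty(t)\log t\to0$, and the intensity of upcrossings of the level $y$ is $\Upsilon(y)=(2\pi)^{-1}(\kappa_2/\kappa)^{1/2}e^{-y^2/2}$. For such a process, Leadbetter, Lindgren and Rootzén (1983, Sections 8.2, 11.1 and 12.2) show that
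$$\mathbb P(\sup_{[0,1]}Y>y)\sim\Upsilon(y),\qquad\text{and}\qquad\mathbb P(Y^*\le y_T)\to e^{-2\tau}\ \text{ if }\ |I|\Upsilon(y_T)\to\tau.$$
Hence $Y^{*2}-v_T$ converges in distribution to $2G$. Counting upcrossings gives $\mathbb P(Y^{*2}>v_T+x)\le Ce^{-x/2}$ for $x\ge0$.

Both processes and their first two derivatives have bounded variances. On a unit interval, $\sup|g|\le\int(|g|+|\dot g|)$. So the suprema of $|X|,|Y|,|\dot X|,|\dot Y|$ over unit intervals are uniformly sub-Gaussian. Consequently, restricting a supremum over $O(B)$ unit intervals to the lattice $B^{-\gamma}\mathbb Z$ changes it by $O(B^{-\gamma}\sqrt L)$ in mean.

Choose $B$ intervals $[2j,2j+1]$ in $I$, and apply (23) with their lattice points as groups. For $y^2=v_T-x$ and $0\le x\le\gamma L$, we obtain
$$\mathbb P(Y^*\le y)\le\mathbb P\big(\sup_{[0,1]}Y\le y+B^{-\gamma/2}\big)^B+CB^{-c}\le\exp(-ce^{x/2})+CB^{-c}.$$
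As in Lemma 7, the lower tail is uniformly exponential. So the assertion holds for $Y^{*2}$.

By (20) and (21), the covariances of $X$ and $Y$ differ by $O(B^{-\gamma})$ on $I\times I$. Gaussian interpolation on the lattice, using (19) with $\beta=B^{\gamma/2}$, gives
$$\mathcal W_1(X^*,Y^*)\le C(L/\beta+\beta B^{-\gamma}+B^{-\gamma}\sqrt L)\le CB^{-c}.$$
Let $X^\dagger$ be the supremum of $|X|$ over $[0,\pi B]\setminus I$. For small $\gamma$,
$$\mathbb E(X^\dagger-X^*)_+\le\mathbb E(X^\dagger-\sqrt L)_++\mathbb E(\sqrt L-Y^*)_++\mathcal W_1(X^*,Y^*)\le CB^{-c}.$$
All these suprema have norms $O(\sqrt L)$ of every fixed order. Hölder's inequality therefore gives $\mathcal W_r(\sup_{[0,\pi B]}X^2,\,Y^{*2})\to0$. QED

**Lemma 9.** *Under the conditions of Theorem 2(c), for every sufficiently large fixed $x$,*
$$\liminf_{T\to\infty}\mathbb P\{M_T>2L-\log(\pi L)+x\}>1-\exp(-e^{-x/2}).$$

*Proof.* We consider interior grid points only. With $z=(Z_1,\dots,Z_T)'$, write
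$$W_l=\frac{Q(\lambda_l)}{\sqrt\kappa f}=z'A_lz-\operatorname{tr}A_l,\qquad A_l=(\kappa TB)^{-1/2}[a_{t-s}\cos\{(t-s)\lambda_l\}]_{s,t}.$$
For $j\ge2$, the $j$th cumulant of $W_l$ is $2^{j-1}(j-1)!\operatorname{tr}A_l^j$. The variance is $1+O(k^{-1}+B^{-\gamma})$, and $|A_l|_{\rm op}\le Ck^{-1/2}$. So the cumulants of order $j\ge3$ are bounded by $j!\,(C/\sqrt k)^{j-2}$. Moreover,
$$\operatorname{tr}A_l^3=(\kappa TB)^{-3/2}\sum_{u,v}\{T+O(B)\}\,a_ua_va_{u+v}\,\frac{1+\cos2u\lambda_l+\cos2v\lambda_l+\cos2(u+v)\lambda_l}4.$$
The oscillating terms are negligible, by summation by parts. Hence the third cumulant is $\{2\kappa_3\kappa^{-3/2}+o(1)\}k^{-1/2}$, uniformly in $l$, where $\kappa_3=\iint K(u)K(v)K(u+v)\,du\,dv>0$.

Suppose a standardized variable $W$ has cumulants $|\Gamma_j|\le j!/D^{j-2}$, with $D\to\infty$. For $0\le y=O(D^{1/3})$, Lemma 2.3 of Saulis and Statulevičius (1991) gives
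$$\mathbb P(\pm W>y)\sim\mathbb P\{N(0,1)>y\}\exp(\pm\Gamma_3y^3/6).$$
With $y^2=2L-\log(\pi L)+x$, it follows that
$$\sum_l\mathbb P(|W_l|>y)\to e^{-x/2}\cosh\alpha,\qquad\alpha=\tfrac13(2/\kappa)^{3/2}\kappa_3\sqrt{c_0}>0.$$

Let $\zeta_l=\kappa^{-1/2}\Xi(\lambda_l)$. Lemma 4 with $r=3L$ and Markov's inequality give $\mathbb P(|W_l-\zeta_l|>C/\sqrt L)\le B^{-3}$. Apply the normal comparison lemma to each pair $(\pm\zeta_l,\pm\zeta_{l'})$ and sum the errors as in (23). This yields
$$\sum_{l<l'}\mathbb P(|W_l|>y,\,|W_{l'}|>y)\le\Big\{\sum_l\mathbb P(|\zeta_l|>y-C/\sqrt L)\Big\}^2+o(1)\le C_1e^{-x}+o(1),$$
where $C_1$ does not depend on $x$. By Bonferroni's inequality, the lower limit in the lemma is at least $e^{-x/2}\cosh\alpha-C_1e^{-x}$. For large $x$ this exceeds $e^{-x/2}$, and hence exceeds $1-\exp(-e^{-x/2})$. QED
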